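# The node-edge weighted 2-edge connected subgraph problem: the series-parallel integrality gap and the limits of single-sink inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be an undirected graph, possibly with parallel edges, with a set of terminals and nonnegative weights on nodes and edges. We seek a minimum weight 2-edge connected subgraph containing the terminals. Baïou and Correa strengthened the cut relaxation of this problem and asked whether their relaxation is exact on series-parallel graphs. We show that its integrality gap on these graphs is exactly 2. Indeed, every fractional solution becomes a convex combination of integral ones when its node variables are at most doubled and its edge variables are left unchanged. We then consider all *single-sink* inequalities, those whose validity requires only one node to be 2-edge connected to the root. They include the inequalities of Baïou and Correa, and adding all of them leaves the series-parallel gap at 2. On arbitrary graphs they raise the Baïou–Correa bound by a factor of at most 2, which is tight. When only the edges carry weights, they do not improve on the cut relaxation at all.

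*Key words and phrases.* Polyhedral combinatorics, graph connectivity, integrality gap, series-parallel graphs.

## 1. Introduction

Let $G=(V,E)$ be an undirected graph with a *root* $r\in V$. Parallel edges are allowed, but loops are not. The *incidence vector* $(x,y)\in\{0,1\}^E\times\{0,1\}^V$ of a subgraph records its edges and its nodes. The polytope $r$-2ECSP$(G)$ is the convex hull of the zero vector and the incidence vectors of the 2-edge connected subgraphs containing $r$. The single node $r$ counts as such a subgraph. A graph is *series-parallel* if it contains no subdivision of $K_4$.

This polytope was introduced by Baïou and Correa [1]. For series-parallel graphs, its projection onto the edge variables had been described by Baïou and Mahjoub [2], and the node-edge polytope of rooted trees by Goemans [9]. Baïou and Correa observed that cut inequalities no longer suffice once node variables are present. They found stronger inequalities, asked whether these complete the description for series-parallel graphs, and proposed using them for the Steiner 2-edge connected subgraph problem.

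We determine how far their relaxation is from being exact on series-parallel graphs, and how much any inequalities of the same kind can add to it. As in Goemans [10], inequalities are compared by their worst-case effect on the bound.

The closest bounds known to us concern planar graphs. Berman and Yaroslavtsev [3] obtained the factor 2.4 for node-weighted Steiner trees and forests. Chekuri, Ene and Vakilian [5] obtained the approximation factor $10k$ for connectivity $k$, which is 20 here. In [4] the same authors studied a multiroute flow relaxation which, like the polytope $Q(G)$ below, treats each connectivity requirement separately.

We now fix the notation. For a vector $x$ and a set $F$, write $x(F)=\sum_{e\in F}x_e$. The set of edges with exactly one end in $W$ is $\delta(W)$. A *mixed cut* is a partition $(W,C,U)$ of $V$ with $r\in W$ and $U\ne\emptyset$, where $C$ may be empty. We always denote by $D$ the set of edges between $W$ and $U$.

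The cut relaxation is

$$x(\delta(W))\ge 2y_v\qquad (r\in W\subset V,\ v\notin W),\tag{1}$$

$$0\le y_u\le 1,\qquad 0\le x_e\le y_u\qquad (u\in V,\ e\in\delta(u)).\tag{2}$$

For a mixed cut, a node $v\in U$, an edge $e\in D$ and the edge set $F$ of a forest on $C$, the inequalities of [1] are

$$x(D)+2y(C)\ge 2y_v,\tag{3}$$

$$x(D\setminus\{e\})+y(C)\ge y_v,\tag{4}$$

$$x(D)+2y(C)-2x(F)\ge 2y_v,\tag{5}$$

$$x(D\setminus\{e\})+y(C)-x(F)\ge y_v.\tag{6}$$

They are numbered (17), (18), (9) and (10) there. Only maximal forests are used in [1], and the other forests give implied inequalities. The families (3) and (4) can be separated in polynomial time [1].

Every point satisfying (2) also satisfies

$$y(C)-x(F)\ge y_u\qquad(u\in C).\tag{7}$$

To see this, root the trees of $(C,F)$, one of them at $u$, and charge each edge to its end farther from the root.

For $v\ne r$, let $Q_v$ be the convex hull of the incidence vectors of all subgraphs, connected or not, that either avoid $v$ or contain two edge-disjoint $r$–$v$ paths. An inequality is *single-sink* if it is valid for some $Q_v$. These inequalities define the polytope

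$$Q(G)=\bigcap_{v\neq r}Q_v\ \supseteq\ r\text{-2ECSP}(G).$$

All of (1)–(6) are single-sink. Indeed, if a subgraph contains the two paths, then either it meets $C$ and (7) applies, or both paths use $D$. Any lifting or strengthening whose proof uses only the two paths to $v$ is single-sink as well.

An *instance* consists of a 2-edge connected graph $G$, a set $T\ni r$ of at least two *terminals*, and weights $c\in\mathbb R_+^E$ and $w\in\mathbb R_+^V$. We minimize $cx+wy$ with $y_t=1$ for all $t\in T$, and name the optimal values as follows.

| Constraints | (1), (2) | (2), (3) | (2), (5) | (1)–(6) | $Q(G)$ | $r$-2ECSP$(G)$ |
|---|---|---|---|---|---|---|
| Value | $Z_{\rm cut}$ | $Z_{\rm mix}$ | $Z_{\rm for}$ | $Z_{\rm BC}$ | $Z_Q$ | $Z^*$ |

These values are nondecreasing from left to right. The *integrality gap* of a bound $Z$ on a class of graphs is the supremum of $Z^*/Z$ over the instances in that class.

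The following adaptation of the classical cycle example for spanning trees shows what single-sink inequalities miss.

**Example.** Take the cycle $t_1s_1t_2s_2\cdots t_ns_n$, $n\ge3$, and double every edge. Let $T=\{t_1,\dots,t_n\}$ and $r=t_1$. Each $s_i$ has weight 1, and all other weights are 0. Omitting two of the $s_i$ disconnects $T$, so $Z^*=n-1$.

Consider the point equal to 1 on $T$ and to $\frac12$ on all other nodes and on all edges. It is the average of $G$ and the edgeless graph on $T$, so it lies in every $Q_{s_i}$. For a terminal $v\neq r$, it is also the average of the two doubled $r$–$v$ arcs of the cycle, each completed by the other terminals as isolated nodes. Hence it lies in $Q(G)$, and

$$Z^*/Z_Q\ge 2-2/n.\tag{8}$$

The graph is outerplanar, and therefore series-parallel. In particular, the question of [1] has a negative answer.

Section 2 shows that this example is asymptotically the worst: $Z^*\le 2Z_{\rm mix}$ on every series-parallel graph. Section 3 deals with arbitrary graphs. It proves that $Z_Q\le2Z_{\rm mix}$, that $Z_{\rm for}\le\frac32Z_{\rm mix}$, and that $Z_Q=Z_{\rm cut}$ when the nonterminals have weight zero. It also gives examples in which $Z_Q/Z_{\rm BC}$ tends to 2 and $Z_{\rm for}/Z_{\rm mix}$ tends to $\frac32$. Section 4 discusses several sinks and 2-node connectivity.

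## 2. Series-parallel graphs

We first attach to each node a value determined by a maximum flow. We then show that, in a series-parallel graph, these values can all be realized by a single distribution.

### 2.1. Flows

Let $x\in\mathbb R_+^E$ and $z\in\mathbb R_+^V$ be arbitrary capacities. A *flow from* $v\ne r$ is a nonnegative weighting of the simple $v$–$r$ paths. The paths using an edge $e$ must have total weight at most $x_e$, and those having $u$ as an inner node must have total weight at most $z_u$.

The *capacity* of a mixed cut is $x(D)+z(C)$. By the max-flow min-cut theorem, the maximum value $f_v$ of a flow from $v$ is the minimum capacity of a mixed cut with $v\in U$. Define

$$d_r=1,\qquad d_v=\min\{1,\ z_v,\ f_v/2\}\quad(v\ne r).$$

**Lemma 1.** *In any graph, consider a flow from $v$ of value $2d_v$. If the paths containing a node $b$ have total weight $\psi$, then $d_b\ge\min\{\psi,d_v\}$.*

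*Proof.* This is clear for $b\in\{r,v\}$. Otherwise $z_b\ge\psi$, and it remains to bound the capacity of a mixed cut with $b\in U$.

If $v\in U$, the capacity is at least $2d_v$. Suppose $v\notin U$. Every path through $b$ meets $D\cup C$ between $b$ and $r$. If $v\in C$, the capacity is therefore at least $\psi+z_v\ge\psi+d_v$. If $v\in W$, these paths also meet $D\cup C$ between $v$ and $b$, and the capacity is at least $2\psi$. □

### 2.2. The decomposition

A *network* is a pair $(N,k)$ with $r\in N\subseteq V$ and $k\in\{0,1,2\}^E$ such that $k$ is supported on the edges inside $N$, and the graph on $N$ with $k_e$ copies of each edge $e$ is 2-edge connected. Random networks will be defined on the sample space $[0,1]$, so that events can be split freely. For an edge $e=ab$, put

$$\alpha_e=\min\{x_e,d_a,d_b\}.$$

**Lemma 2.** *If $G$ is series-parallel, then for all capacities $x$ and $z$ there is a random network such that, for all $v\in V$ and $e\in E$,*

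$$\Pr[v\in N]=d_v,\qquad \Pr[k_e\ge1]=\alpha_e,\qquad \mathbb E[k_e]\le x_e.\tag{9}$$

*Proof.* The first and third conditions imply $\Pr[k_e\ge 1]\le\alpha_e$, so in the second it suffices to prove "$\ge$". We use induction on $|V|$, after first removing parallel edges.

*Parallel edges.* Merge two parallel edges $e_1,e_2$, of capacities $x_1,x_2$, into an edge $e$ of capacity $x_1+x_2$. This does not change $d$. Suppose (9) can be met in the merged graph, and write $\alpha_i=\alpha_{e_i}$. Then

$$\max\{\alpha_1,\alpha_2\}\le\alpha_e\le\alpha_1+\alpha_2 .$$

We can therefore write the event $\{k_e\ge1\}$ as $\Omega_1\cup\Omega_2$ with $\Pr[\Omega_i]=\alpha_i$, in such a way that $\Omega_1\cap\Omega_2$ contains or is contained in $\{k_e=2\}$. Take one copy of $e_i$ on $\Omega_i$.

Consider the event that $k_e=2$ but only one copy has been taken. It is empty, or its probability is at most

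$$(x_1+x_2-\alpha_e)-(\alpha_1+\alpha_2-\alpha_e)=(x_1-\alpha_1)+(x_2-\alpha_2).$$

Split it into two parts, the $i$th of probability at most $x_i-\alpha_i$, and add a copy of $e_i$ on the $i$th part. This gives (9) in the original graph.

*Choice of a node.* We may now assume that $G$ is simple. Edges of capacity zero do not affect $d$ and are used with probability zero, so we may also assume that $G$ is edge-maximal among simple series-parallel graphs.

The case $|V|=1$ is trivial. If $G$ is a single edge $e=ru$, take $u$ and two copies of $e$ with probability $d_u\le x_e/2$, and take $r$ alone otherwise.

If $|V|\ge3$, then $G$ is built from triangles by pasting along edges [8, Section 7.3], and so it has at least two nodes of degree 2. Let $u\ne r$ be one of them, with neighbors $a$ and $b$. Fix a flow from $u$ of value $2d_u$. It sends amounts $\varphi_a$ and $\varphi_b$ along $ua$ and $ub$, and we may assume $\varphi_a\ge\varphi_b$. Put $p=x_{ua}$ and $q=x_{ub}$. Then

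$$\varphi_b\le d_u\le\varphi_a\le p,\qquad \varphi_b\le q.$$

Lemma 1 gives $d_a\ge d_u$ and $d_b\ge\varphi_b$. Hence

$$\alpha_{ua}=d_u,\qquad \alpha:=\alpha_{ub}=\min\{q,d_u,d_b\}\ge\varphi_b .$$

Let $G'$ be the series-parallel graph obtained by deleting $u$ and adding a new edge $g=ab$ of capacity

$$m=\min\{q,\ z_u,\ p-2d_u+2\alpha\}.$$

The last term reserves capacity on $ua$ for attaching $u$ later. Since $p+\alpha\ge\varphi_a+\varphi_b=2d_u$ and $\alpha\le d_u$, we have

$$\alpha\le m\le\min\{p,q,z_u\}.\tag{10}$$

*The values $d_v$, $v\ne u$, are the same in $G'$ as in $G$.* By (10), every flow in $G'$ gives a flow in $G$, so no value increases.

Fix $v\notin\{r,u\}$ and a flow from $v$ in $G$ of value $2d_v$. Let $\psi\le\min\{p,q,z_u\}$ be the weight of its paths through $u$. If $\psi\le m$, the flow transfers to $G'$ and $d_v$ does not decrease.

Suppose $\psi>m$. Then $m=p-2d_u+2\alpha<p$, so $\alpha<d_u$. Also $\alpha\le m<q$. Hence $\alpha=d_b$. Every path through $u$ contains $b$, and $\psi>d_b$, so Lemma 1 gives $d_v\le d_b$. Now take a mixed cut of $G'$ with $v\in U$.

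- If $g\notin D$, put $u$ in $U$ when $a$ or $b$ is in $U$, and in $W$ otherwise. This gives a mixed cut of $G$ with the same capacity, which is therefore at least $2d_v$.
- If $g\in D$, one of $a,b$ lies in $U$. In the fixed flow from $u$, the paths that go first to this node have weight at least $\varphi_b$. Each of them then meets $(D\setminus\{g\})\cup C$. So the capacity is at least
$$\varphi_b+m\ge\varphi_b+\varphi_a-2d_u+2d_b=2d_b\ge2d_v .$$

Thus $d_v$ does not decrease in this case either.

*The value $\mu=\min\{m,d_a,d_b\}$ equals $\alpha$.* We already know that $\mu\ge\alpha$ and $\mu\le\min\{q,d_b,z_u,1\}$. It remains to show that $f_u\ge2\mu$.

Take a mixed cut of $G$ with $u\in U$. If $a$ or $b$ lies in $U$, its capacity is at least $2\min\{d_a,d_b\}\ge2\mu$. Otherwise each of $a,b$ contributes at least $\mu$: by its own capacity if it lies in $C$, and by its edge to $u$ if it lies in $W$.

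*Putting $u$ back.* By induction, $G'$ has a random network satisfying (9). In particular, $\Pr[k_g\ge1]=\alpha$ and $\mathbb E[k_g]\le m$. Whenever $k_g\ge1$, remove $g$, add $u$ and set $k_{ua}=k_{ub}=k_g$.

The event $\{a\in N,\ k_g=0\}$ has probability $d_a-\alpha\ge d_u-\alpha$. On a part of it of probability $d_u-\alpha$, add $u$ with two copies of $ua$.

Both operations preserve 2-edge connectivity, and we obtain

$$\Pr[u\in N]=\Pr[k_{ua}\ge1]=d_u,\qquad\Pr[k_{ub}\ge1]=\alpha,$$

$$\mathbb E[k_{ub}]\le m\le q,\qquad \mathbb E[k_{ua}]\le m+2(d_u-\alpha)\le p .$$

This is (9) for $G$. □

**Theorem 3.** *Let $G$ be series-parallel, and let $(x,y)$ satisfy (2), (3) and $y_r=1$. Then there is a vector $d$ with $y\le d\le 2y$ such that $(x,d)\in r\text{-2ECSP}(G)$.*

*Proof.* Take $z=2y$. Inequalities (3) say that $f_v\ge2y_v$, so $y\le d\le2y$. By (2), $\alpha_e=x_e$ for every edge $e$.

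In the network of Lemma 2 we then have $\mathbb E[k_e]\le\Pr[k_e\ge1]$, so $k_e\le1$ with probability one. The network is thus a random 2-edge connected subgraph of $G$ containing $r$, and its expected incidence vector is $(x,d)$. □

The vector $d$ is explicit, and is found by $|V|-1$ minimum cut computations.

**Corollary 4.** *On series-parallel graphs with nonnegative weights, each of $Z_{\rm mix}$, $Z_{\rm for}$, $Z_{\rm BC}$ and $Z_Q$ has integrality gap exactly 2.*

*Proof.* Apply Theorem 3 to a point attaining $Z_{\rm mix}$. Then $d=1$ on $T$, so $Z^*\le cx+2wy\le2Z_{\rm mix}$. The lower bound is (8). □

**Remark.** If $(x,y)$ satisfies only (1), (2) and $y_r=1$, the same proof with $z\equiv2$ gives $d\ge y$ with $(x,d)\in r\text{-2ECSP}(G)$. This recovers the description of the edge projection due to Baïou and Mahjoub, in the form quoted in [1]. It also shows that on series-parallel graphs the cut relaxation with $y_r=1$ is exact for arbitrary edge weights and nonpositive node weights.

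## 3. Single-sink inequalities in general graphs

In this section $G$ is arbitrary. We replace a fractional solution by a sum of trees, and then show that this sum satisfies every single-sink inequality.

### 3.1. Upper bounds

We use the reduction theorem of Hind and Oellermann [11] (see also [6, Theorem 1.3]) in the following form.

> Let $T$ be a stable set in a graph, and suppose that any two nodes of $T$ are joined by $k$ paths that pairwise share no node outside $T$. Then for every edge with both ends outside $T$, either deleting it or contracting it preserves this property.

The next lemma applies it in the manner of Cheriyan and Salavatipour [7].

**Lemma 5.** *Let $x$ and $z$ be rational capacities with $f_t\ge2$ for all $t\in T\setminus\{r\}$. There are a positive integer $M$ and a family $\mathcal K$ of subtrees of $G$, with repetitions allowed, such that:*

(i) *every tree has at least one edge, and all its leaves are terminals;*

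(ii) *each edge $e$ lies in at most $Mx_e$ trees, and each node $u\notin T$ in at most $Mz_u$ trees;*

(iii) *for every partition of $T$ into two nonempty parts, at least $2M$ trees meet both parts.*

*Proof.* Choose $M$ so that $Mx$ and $Mz$ are integral. Build a graph $\hat G$ with one copy of each terminal and $Mz_u$ copies of each $u\notin T$. Represent each edge $e=ab$ by $Mx_e$ further nodes, called its copies, each adjacent to all copies of $a$ and $b$. The set $T$ is stable in $\hat G$.

For each terminal $t\neq r$, an integral flow for the capacities $(Mx,Mz)$ gives $2M$ paths from $t$ to $r$ in $\hat G$ that share only terminals. Hence fewer than $2M$ nonterminals cannot separate two terminals. By Menger's theorem, the reduction theorem applies with $k=2M$.

Apply it until the nonterminals form a stable set. The remaining nonterminals correspond to disjoint connected sets $A$ of nonterminals of $\hat G$. Let $T_A$ be the set of terminals adjacent to $A$. For any partition of $T$ into two nonempty parts, the $2M$ paths between two terminals on opposite sides show that at least $2M$ of the sets $T_A$ meet both parts.

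For each $A$ with $|T_A|\ge2$, form a subgraph $G_A$ of $G$. Its nodes are $T_A$ and the nodes with a copy in $A$. Its edges are those between these nodes that have a copy in $A$. A path through $A$ between two terminals projects to a walk in $G_A$. So $G_A$ has a minimal subtree containing $T_A$. These trees satisfy (i)–(iii). □

An *orientation* of $x$ replaces each edge $e$ by two opposite arcs, with nonnegative values $\xi$ that sum to $x_e$. The *indegree* of a node is the total value of the arcs entering it. The following criterion for membership in $Q_v$ avoids any need to know the facets of $Q_v$.

**Lemma 6.** *Let $(x,y)$ be a rational point satisfying (2), with $y_r=y_v=1$. Suppose that $x$ has a rational orientation $\xi$ that supports a directed $r$–$v$ flow of value 2, and in which every node $u$ with $y_u<1$ has indegree at most $y_u$. Then $(x,y)\in Q_v$.*

*Proof.* Choose the flow $\varphi\le\xi$ rational and with acyclic support. Since $\varphi\le1$, integrality of the flow polytope expresses it as the average of $M$ flows of value 2 with entries in $\{0,1\}$. We may choose $M$ so that $M\xi$ and $My$ are integral. The support of $\varphi$ uses no edge in both directions, so the $i$th flow is a union $H_i$ of two edge-disjoint $r$–$v$ paths. We shall enlarge the $H_i$ to subgraphs whose average is exactly $(x,y)$.

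Call $1,\dots,M$ *labels*. Create $M(\xi-\varphi)$ *pending* copies of each arc. Let $\pi(e)$ be the number of pending arcs on the edge $e$, and $\pi(u)$ the number entering $u$. We maintain sets of labels $L(e)$ and $L(u)$ such that:

(a) $L(e)\subseteq L(u)$ whenever $e\in\delta(u)$;

(b) $|L(e)|+\pi(e)=Mx_e$;

(c) $|L(u)|+\pi(u)=My_u$ if $y_u<1$, and $L(u)$ contains all labels if $y_u=1$.

Initially, $L(e)=\{i:e\in H_i\}$. If $y_u<1$, then $u\neq r$, so every $H_i$ containing $u$ enters it. By the indegree assumption, at most $My_u-\pi(u)$ of the $H_i$ contain $u$. Let $L(u)$ consist of their labels, padded arbitrarily to that size.

Consider a pending arc on $e$ with head $b$. To *settle* it with a label $i\notin L(e)$, remove the arc and add $i$ to $L(e)$. If $y_b<1$, also add $i$ to $L(b)$, or add any missing label if $i$ is already there. This preserves (b) and (c). It preserves (a) provided that the tail has, or simultaneously receives, the label $i$.

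If some pending arc on an edge $e$ has a tail $a$ with $L(a)\ne L(e)$, settle it with a label from $L(a)\setminus L(e)$.

Suppose instead that pending arcs remain, and that each of them, say on $e$ with tail $a$, has $L(a)=L(e)$. By (b), this set misses a label, so $y_a<1$. Then (b), (c) and $x_e\le y_a$ give $\pi(a)\ge\pi(e)$. At least one pending arc on $e$ leaves $a$, so some pending arc on a *different* edge enters $a$.

Walking backwards in this way, we find a directed cycle of pending arcs on distinct edges. Along each of its arcs, $L(\text{tail})=L(e)\subseteq L(\text{head})$. Thus all label sets on the cycle are equal, and they miss a common label. Settle all arcs of the cycle with that label.

Eventually no pending arc remains. By (a), the nodes and edges with label $i$ form a subgraph, and this subgraph contains $H_i$. By (b) and (c), the average of these $M$ subgraphs is $(x,y)$. □

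Given a family $\mathcal K$ as in Lemma 5, define

$$x'_e=\frac{|\{K\in\mathcal K:e\in K\}|}{M},\qquad \ell_u=\frac{|\{K\in\mathcal K:u\in K\}|}{M},\qquad y'_u=\min\{1,\ell_u\}.\tag{11}$$

Then $x'\le x$ and $\ell_u\le z_u$ for $u\notin T$. Moreover, $\ell_t\ge2$ for $t\in T$ by (iii).

**Lemma 7.** *If $x\le1$, then $(x',y')\in Q(G)$.*

*Proof.* The point satisfies (2). Fix $v\ne r$ and put $\theta=y'_v$.

Any point that satisfies (2) and vanishes at $v$ lies in $Q_v$. Indeed, it is the expectation of the subgraph formed by the nodes and edges of value at least $\tau$, for $\tau$ uniform in $(0,1]$. So we may assume $\theta>0$. Taking minima coordinatewise, let

$$(\hat x,\hat y)=\theta^{-1}\min\{(x',y'),\theta\}.$$

If $\theta=1$, this is $(x',y')$. If $\theta<1$, then $(x',y')=\theta(\hat x,\hat y)+(1-\theta)(\tilde x,\tilde y)$, where $(\tilde x,\tilde y)$ satisfies (2) and vanishes at $v$. It therefore suffices to find an orientation of $\hat x$ as in Lemma 6.

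Let $B=\{u:y'_u\ge\theta\}$, which contains $T$ and $v$. Cut each tree of $\mathcal K$ at its nodes in $B$. The resulting *pieces* are trees with their leaves in $B$ and their inner nodes outside $B$. We define *links* of two kinds:

- each piece with an inner node is a link of capacity $1/M$;
- each edge $e$ with both ends in $B$ is a link of capacity $\min\{x'_e,\theta\}$.

The links containing any given edge $e$ have total capacity $\theta\hat x_e$. Those containing a node $u\notin B$ have total capacity $\theta\hat y_u$.

Let $v\in X\subseteq B\setminus\{r\}$. A piece or link *crosses* if it has leaves in both $X$ and $B\setminus X$. We claim that the crossing links have total capacity at least $2\theta$.

Let $\gamma$ be the number of crossing pieces divided by $M$. Then

$$\gamma\ge2y'_a\qquad\text{for all }a\in X.\tag{12}$$

If $X$ contains a terminal, (iii) gives $2M$ trees with a crossing piece, so $\gamma\ge2$. Otherwise, by (i), every tree containing $a$ has two branches at $a$ that lead to terminals. Each branch contains a crossing piece, so $\gamma\ge2\ell_a$. This proves (12).

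Now consider the crossing links that are single edges with $x'_e>\theta$. If there are none, the crossing capacity is $\gamma\ge2y'_v=2\theta$. If there are at least two, they alone supply $2\theta$. If there is exactly one, say $e$ with end $a\in X$, the crossing capacity is

$$\theta+\gamma-x'_e\ge\theta+y'_a\ge2\theta .$$

This proves the claim.

Form the bipartite graph joining each link to its leaves. Give each link its capacity as a node capacity, and impose no other capacities. By the claim and the max-flow min-cut theorem, this graph carries a rational $r$–$v$ flow of value $2\theta$.

We orient the links fractionally, as is done with full components in Steiner tree relaxations [12]. For each leaf $a$ of a link, take a share of the link's capacity equal to the flow entering from $a$, and orient that share away from $a$. Orient the unused capacity away from an arbitrary leaf. The oriented link can carry its flow, and each of its inner nodes has indegree equal to its capacity.

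Summing over the links and dividing by $\theta$ gives an orientation of $\hat x$. It supports a flow of value 2, and its indegree is $\hat y_u$ at every $u\notin B$. Since $\hat y=1$ on $B$, Lemma 6 applies. □

**Theorem 8.** *For every instance with nonnegative weights:*

(i) $Z_Q\le2Z_{\rm mix}$;

(ii) $Z_Q=Z_{\rm cut}$ *if $w_u=0$ for all $u\notin T$;*

(iii) $Z_{\rm for}\le\frac32Z_{\rm mix}$.

*Proof.* (i) Let $(x,y)$ be a rational point attaining $Z_{\rm mix}$. By (3), Lemma 5 applies with $z=2y$. By Lemma 7, the point (11) lies in $Q(G)$. It has $x'\le x$, $y'\le2y$, and $y'=1$ on $T$. So $Z_Q\le cx+2wy$.

(ii) Start from a rational point attaining $Z_{\rm cut}$. By (1), Lemma 5 applies with $z\equiv2$. The point (11) again lies in $Q(G)$, and its cost is no larger.

(iii) Use the family from (i), and put

$$m_u=\max_{e\in\delta(u)}x'_e,\qquad y''_u=\min\Big\{1,\ \frac{\ell_u+m_u}{2}\Big\}.$$

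Since $m_u\le\min\{\ell_u,y_u\}$, the point $(x',y'')$ satisfies (2). Also $y''=1$ on $T$, $y''\le\frac32y$, and $y''\le y'$. It remains to check (5).

If $y''_u=1$ for some $u\in C$, then (5) follows from (7). Otherwise $C$ contains no terminal. Assigning the edges of $F$ to distinct ends gives $m(C)\ge x'(F)$. Thus the left side of (5) is at least

$$x'(D)+\ell(C)-x'(F)=\frac1M\sum_{K\in\mathcal K}\nu(K),$$

where $\nu(K)$ is $|E(K)\cap D|$ plus the number of components of $(V(K)\cap C,\ E(K)\cap F)$.

If $U$ contains a terminal, then at least $2M$ trees meet both $U$ and $W$, and each has $\nu(K)\ge1$. Otherwise $T\subseteq W$, and every tree containing $v$ has two branches at $v$ that reach $W$. They contribute separately to $\nu(K)$, because $v\notin C$, so $\nu(K)\ge2$. In both cases the left side is at least $2y'_v\ge2y''_v$. □

Part (ii) covers the classical Steiner 2-edge connected subgraph problem with nonnegative edge weights. For that problem, no single-sink inequality ever improves the cut bound.

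### 3.2. Tight examples

The factors in Theorem 8 cannot be reduced. The first cannot be reduced even when all the inequalities of [1] are already present.

**Theorem 9.** *Over all instances with nonnegative weights,*

$$\sup\frac{Z_Q}{Z_{\rm BC}}=2\qquad\text{and}\qquad\sup\frac{Z_{\rm for}}{Z_{\rm mix}}=\frac32 .$$

*Both suprema are approached with $T=\{r,t\}$.*

*Proof.* The upper bounds follow from Theorem 8. In both examples below, $n\ge2$, $y_r=y_t=1$, and all weights not mentioned are zero.

A *bundle* consists of $2n^2$ parallel edges, each with $x_e=1/n^2$. If $D$ meets a bundle, it contains the whole bundle, and then (3)–(6) hold by (7). So we need only check mixed cuts in which $D$ meets no bundle.

*First example.* Take nodes $r,t,h$, and $s_i,a_i$ for $i=0,\dots,n$. Join the pairs $rh$, $ha_i$, $rs_i$ and $s_ia_i$ by bundles. Join each $a_i$ to $t$ by a single edge. Let $w_{s_i}=1$ and $w_h=2$.

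Two edge-disjoint $r$–$t$ paths must use $h$ or two of the $s_i$. So the constraints of $Q_t$ already give $Z_Q\ge2$. Now put

$$x_{a_it}=y_{a_i}=y_h=\frac2n,\qquad y_{s_i}=\frac1n+\frac1{n^2}.$$

This point satisfies (2). We check (5) and (6), which imply (1), (3) and (4).

Since $D$ meets no bundle, neither $h$ nor any $s_i$ lies in $U$. If $v=a_i$, then $h\in C$, and (7) proves both inequalities because $y_h=y_v$.

Let $v=t$. Then $F$ contains only bundle edges, so

$$y(C)-x(F)\ge\sum_{u\in C}\Big(y_u-\frac1{n^2}\Big)\ge\frac{|C|}{n}.$$

Each of the $n+1$ routes $r,s_i,a_i,t$ has an inner node in $C$ or its last edge in $D$. Hence $|C|+|D|\ge n+1$. Every edge of $D$ has value $2/n$, so the left side of (5) is at least $2(|C|+|D|)/n\ge2$. The left side of (6) is at least $(|C|+|D|-1)/n\ge1$.

Therefore $Z_{\rm BC}\le(n+1)^2/n^2+4/n$, which tends to 1.

*Second example.* Take a path $u_0u_1\cdots u_{2n}$ whose nodes have weight 1. Join its even nodes to $r$ and its odd nodes to $t$ by bundles. Let $C_0$ and $F_0$ be the node set and the edge set of the path.

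Inequality (1), with $W$ consisting of $r$ and the even nodes, gives $x(F_0)\ge2$. Inequality (5), with $C=C_0$, gives $y(C_0)-x(F_0)\ge1$. So $Z_{\rm for}\ge3$.

Now give every node and edge of the path the value $1/n$. This point satisfies (2), and we check both (3) and (4). Since $D$ meets no bundle, no even node lies in $U$. If $t$ were in $W$, no odd node would lie in $U$ either, and $U$ would be empty. If $t\in C$, the inequalities are trivial.

So let $t\in U$. Then no odd node lies in $W$, and every path edge is in $D$ or has an end in $C$. Hence $|D|+2|C|\ge2n$, which gives (3). If $D\neq\emptyset$, then $|D|-1\ge\lfloor|D|/2\rfloor\ge n-|C|$, which gives (4).

Therefore $Z_{\rm mix}\le2+1/n$. □

## 4. Concluding remarks

For nonnegative weights, the polynomially separable inequalities (3) already attain the best worst-case gap on series-parallel graphs that single-sink inequalities can attain. On arbitrary graphs, they come within a factor 2 of all single-sink inequalities together. In both results the loss falls on the node weights alone.

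To go below the gap 2, an inequality must use the connectivity of several nodes at once, and an exact description needs linearly many. Call an inequality *$k$-sink* if, for some set $R$ of $k$ nodes other than $r$, it is valid for every subgraph in which each present node of $R$ has two edge-disjoint paths to $r$.

Consider the example of Section 1 with $k\le n-2$. Given $R$, choose $k$ terminals other than $r$ that include all terminals of $R$. Together with $r$, they divide the cycle into $k+1$ arcs. Delete the edges and the nonterminals of one arc, chosen uniformly. The resulting subgraph meets the requirement for $R$. Its expectation does not depend on $R$, and it costs $nk/(k+1)<n-1$. So the $k$-sink inequalities do not describe the polytope, and for fixed $k$ they leave a gap of at least $1+1/k$ on outerplanar graphs. We do not know their exact gap on series-parallel graphs for $k\ge2$.

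Baïou and Correa also asked whether their relaxation for 2-*node* connected subgraphs is exact on series-parallel graphs. It adds to (1)–(6) the inequalities $x(D)\ge y_v$ for mixed cuts with $|C|=1$. Here no analogue of Corollary 4 holds.

**Proposition 10.** *With parallel edges allowed, this relaxation has unbounded integrality gap on series-parallel graphs.*

*Proof.* Take the cycle $r,a,t,s$ and replace each edge by $n\ge2$ parallel edges. Let $T=\{r,t\}$ and $w_s=1$, with all other weights zero. Every 2-node connected subgraph containing $T$ contains $s$.

Combine the incidence vectors of $G$ and $G-s$ with coefficients $1/n$ and $1-1/n$. The resulting point lies in $r$-2ECSP$(G)$, so it satisfies (1)–(6). Each side of the cycle has total $x$-value at least 1, so the additional inequalities hold too. The point costs $1/n$. □

Finally, consider the worst-case ratio between $Z_{\rm BC}$ and the bound given by (2), (3) and (4). It measures what can be gained by solving the general separation problem posed in [1]. Theorem 8 and the second example of Theorem 9 place it between $\frac32$ and 2. We leave its exact value open.
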